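# A Short Proof of the Complexity Bound for a CHKS Smoothing Method for Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the smoothing method of Hotta, Inaba and Yoshise for a monotone linear complementarity problem with an interior feasible point. Their complexity bound is $O\big(\frac{\bar\gamma^6n}{\epsilon^6}\log\frac{\bar\gamma^2n}{\epsilon^2}\big)$ Newton iterations. Working with $x+y$ and $x-y$, we give a short proof that the same algorithm needs at most $(\bar\gamma/\epsilon)^5$ iterations, for an explicit $\bar\gamma$ depending on the problem and the initial point but not on $\epsilon$. Their explicit estimates follow after two corrections: a hypothesis on the initial residual, and a change in one constant. An example shows that the estimates fail if either correction is omitted.

## 1 Introduction

Given an $n\times n$ matrix $M$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $(x,y)\ge0$ with $y=Mx+q$ and $x^Ty=0$. The following is assumed throughout.

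**Condition 1.1.** (i) $z^TMz\ge0$ for all $z\in\mathbb R^n$. (ii) There is a point $(\mathring x,\mathring y)>0$ with $\mathring y=M\mathring x+q$.

Smoothing methods, beginning with Chen and Harker [4], apply Newton's method to equations built from the Chen–Harker–Kanzow–Smale (CHKS) function
$$\phi(\mu,a,b):=a+b-\sqrt{(a-b)^2+4\mu^2}.$$
Hotta, Inaba and Yoshise [7, Theorem 4.3] bounded the complexity of one such method under Condition 1.1 alone, and Hotta [6] extended their analysis to $P_*$-matrices. Bounds for other algorithms were obtained by Hotta and Yoshise [8], by Burke and Xu [3] and, with polynomial complexity for symmetric cone programming, by Dai, Diao, Liu and Zhang [5]. Those results do not cover the algorithm of [7].

The proof in [7] converts the Newton system to interior point form, bounds the resulting variables from both sides, imports a direction estimate from interior point theory, and expands $\phi$ using its Hessian in three variables. We replace this chain with one observation. Monotonicity says that $x-y$ never moves farther than $x+y$. The Newton equation says that, up to a known term, $x+y$ moves by a strict contraction of the move of $x-y$. Together these bound the direction in one line. Each damped step then lowers the residual by a fixed amount, which gives $\epsilon^{-5}$ in place of $\epsilon^{-6}\log(1/\epsilon)$.

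Several ingredients are borrowed. The variables $x\pm y$ are Minty's [9], and they also underlie van Bokhoven's modulus algorithm (see [10]). The use of concavity to preserve the sign of the residual, and the boundedness argument of Proposition 3.2, come from Burke and Xu [2] and from [7]. Counting damped and full steps by their different decreases is standard for Newton's method [1]. Every fact we need is proved below.

As printed, Theorem 4.3 of [7] is false, and it needs two corrections.

- Its proof uses a bound on the initial residual that the algorithm does not guarantee.
- The constant in its part (ii) is smaller than the one its proof derives.

We prove the corrected statement, together with a bound valid for every admissible initial point. These comments refer to the discussion paper, not to its journal version.

Section 2 recalls the algorithm, Section 3 gives two basic properties, and Section 4 counts the iterations. Section 5, which the proof does not use, shows that the corrections are necessary.

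Norms are Euclidean, logarithms are natural, and $e$ is the vector of ones. We write $\Phi=\Phi(\mu,x,y)$ for the vector with entries $\phi(\mu,x_i,y_i)$, and $\Phi^k:=\Phi(\mu^k,x^k,y^k)$.

## 2 The smoothing algorithm

Below, $\Phi'$ is the derivative of $\Phi$ at the current point, and all directions satisfy $\Delta y=M\Delta x$.

**Algorithm** ([7]).

**Step 0.** Choose $\epsilon>0$ and $x^0$, and put $y^0:=Mx^0+q$. Choose $\mu^0>0$ with $(\mu^0)^2>x_i^0y_i^0$ for all $i$. Set $k:=0$.

**Step 1.** Stop if $\mu^k<\epsilon$. Otherwise set $(\mu,x,y):=(\mu^k,x^k,y^k)$.

**Step 1.1.** While $\|\Phi\|\ge\epsilon$, solve $\Phi'(0,\Delta x,\Delta y)=-\Phi$ and add $\theta(\Delta x,\Delta y)$ to $(x,y)$, where
$$\theta:=\min\Big\{1,\frac{\mu\|\Phi\|}{2Q}\Big\},\qquad Q:=\|\Delta x\|^2+\|\Delta y\|^2 .$$

**Step 1.2.** Solve $\Phi'(-\mu/2,\Delta x,\Delta y)=0$ and put $(\mu^{k+1},x^{k+1},y^{k+1}):=(\mu/2,\,x+\Delta x,\,y+\Delta y)$. Increase $k$ by one and return to Step 1.

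We assume $\epsilon\le\mu^0$, since otherwise no step is taken. Let $m$ be the smallest entry of $(\mathring x,\mathring y)$, and for $\beta\ge0$ define
$$\gamma(\beta):=\frac{n(\mu^0)^2+(\mathring x+\frac\beta2e)^T(\mathring y+\frac\beta2e)}{m}.$$
This function is increasing. Since $(\mu^0)^2+m^2\ge2m\mu^0$ and $(m+\beta/2)^2\ge2m\beta$,
$$\gamma(\beta)\ge2\mu^0,\qquad\gamma(\beta)\ge2\beta. \tag{1}$$
In particular, $\gamma(\beta)$ equals the number $\bar\gamma(\beta,\mu^0)=\max\{\gamma(\beta),\mu^0\}$ used in [7].

## 3 Properties of the iterates and the Newton directions

Put
$$s:=x+y,\qquad w:=x-y,\qquad f_i:=\sqrt{w_i^2+4\mu^2},\qquad\text{so that}\quad\Phi=s-f.$$
Every direction has $\Delta x^T\Delta y\ge0$ by Condition 1.1(i). Hence
$$\|\Delta w\|^2\le Q\le\|\Delta s\|^2. \tag{2}$$
The Newton equations become
$$\Delta s_i=(w_i/f_i)\Delta w_i-\Phi_i\qquad\text{in Step 1.1}, \tag{3}$$
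$$\Delta s_i=(w_i\Delta w_i-2\mu^2)/f_i\qquad\text{in Step 1.2}. \tag{4}$$

**Proposition 3.1.** *Each step is well defined, and each iterate satisfies $y=Mx+q$ and $\Phi\le0$.*

*Proof.* Since $|w_i|<f_i$, (2) shows that the homogeneous form of (3) and (4) has only the zero solution. So the directions exist and are unique, and $Q>0$ in Step 1.1 because $\Phi\ne0$ there. The equation $y=Mx+q$ is clearly preserved.

Initially $f_i^2-s_i^2=4(\mu^2-x_iy_i)>0$, so $\Phi\le0$. As $f_i$ is the length of the vector $(w_i,2\mu)$, the function $\Phi_i$ is concave in $(\mu,x,y)$. Its value after a step is therefore at most its linearization, which is $(1-\theta)\Phi_i\le0$ in Step 1.1 and $\Phi_i\le0$ in Step 1.2. ∎

**Proposition 3.2.** *At an iterate with $\|\Phi\|\le\beta$, we have $f_i\le\gamma(\beta)$ for all $i$.*

*Proof.* The vectors $u:=x-\Phi/2=(f+w)/2$ and $v:=y-\Phi/2=(f-w)/2$ are positive, with $u_iv_i=\mu^2$. Put $a:=\mathring x-\Phi/2$ and $b:=\mathring y-\Phi/2$, whose entries are at least $m$. Monotonicity gives $(u-a)^T(v-b)=(x-\mathring x)^T(y-\mathring y)\ge0$, so
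$$m\sum_if_i\le b^Tu+a^Tv\le n\mu^2+a^Tb\le m\gamma(\beta).\qquad∎$$

## 4 Complexity analysis

Let $p_k$ be the number of Newton iterations in Step 1.1 at iteration $k$.

**Lemma 4.1.** *Each iteration of Step 1.1 strictly decreases $\|\Phi\|$, so $p_k\le1$ if $\|\Phi^k\|\le\epsilon$. If $\epsilon<\|\Phi^k\|\le\beta$, then*
$$p_k\le\left\lceil\frac{\gamma(\beta)^4}{(\mu^k)^5}\big(\|\Phi^k\|-\epsilon\big)+\log\frac{\|\Phi^k\|}{\epsilon}\right\rceil .$$

*Proof.* Let $\rho$ and $\rho^+$ be the values of $\|\Phi\|$ before and after a step. The second derivative of $t\mapsto\sqrt{t^2+4\mu^2}$ is at most $1/(2\mu)$ in absolute value. By (3), the new residual is thus $(1-\theta)\Phi$ plus an error whose $i$th entry has size at most $\theta^2\Delta w_i^2/(4\mu)$. By (2) and the choice of $\theta$,
$$\rho^+\le(1-\theta)\rho+\frac{\theta^2Q}{4\mu}\le\Big(1-\frac78\theta\Big)\rho. \tag{5}$$

In particular $\rho\le\beta$ throughout Step 1.1, and $f_i\le g:=\gamma(\beta)$ by Proposition 3.2. With $\lambda:=2\mu^2/g^2$ we get $|w_i|/f_i=\sqrt{1-4\mu^2/f_i^2}\le1-\lambda$. Now (3) and (2) give
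$$\|\Delta s\|\le(1-\lambda)\|\Delta s\|+\rho,\qquad\text{and so}\qquad Q\le\|\Delta s\|^2\le\rho^2/\lambda^2 .$$

If $\theta<1$, then $\theta\rho=\mu\rho^2/(2Q)\ge2\mu^5/g^4$, and (5) gives $\rho-\rho^+>\mu^5/g^4$. If $\theta=1$, then (5) gives $\rho^+\le\rho/8$. In both cases the increasing function
$$\psi(\rho):=g^4\rho/\mu^5+\log\rho\qquad(\psi(0):=-\infty)$$
drops by more than $1$. Hence $\rho<\epsilon$ after at most $\lceil\psi(\|\Phi^k\|)-\psi(\epsilon)\rceil$ steps. ∎

**Lemma 4.2.** *For every $k\ge1$, $\|\Phi^k\|\le3\sqrt n\,\gamma(\epsilon)$.*

*Proof.* Step 1.2 starts with $\|\Phi\|<\epsilon$, so $f_i\le g:=\gamma(\epsilon)$. Again put $\lambda:=2\mu^2/g^2$. The Cauchy–Schwarz inequality in (4) gives
$$\Delta s_i^2\le\frac{w_i^2+2\mu^2}{f_i^2}\,(\Delta w_i^2+2\mu^2)\le(1-\lambda)(\Delta w_i^2+2\mu^2).$$
Let $L:=(\|\Delta w\|^2+2n\mu^2)^{1/2}$. Summing over $i$ and using (2),
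$$L^2-2n\mu^2\le\|\Delta s\|^2\le(1-\lambda)L^2 .$$
Thus $L\le\sqrt n\,g$, and $s$ moves by at most $L$. The vector $(w_i,2\mu)$, whose length is $f_i$, moves by $(\Delta w_i,-\mu)$, so $f$ also moves by at most $L$. The new residual $s-f$ therefore has norm at most $\epsilon+2\sqrt n\,g$. Finally, $\epsilon\le g$ by (1). ∎

**Theorem 4.3.** *Suppose that Condition 1.1 holds and $\epsilon\le\mu^0$. Put*
$$B:=\max\{\|\Phi^0\|,\,3\sqrt n\,\gamma(\epsilon)\},\qquad\bar\gamma:=\gamma\big(\max\{\|\Phi^0\|,\,3\sqrt n\,\gamma(\mu^0)\}\big).$$
*From any initial point allowed in Step 0, the total number of Newton iterations is at most*
$$2\gamma(B)^4B/\epsilon^5\le(\bar\gamma/\epsilon)^5 .$$

*Proof.* By Lemma 4.2, $\|\Phi^k\|\le B$ for all $k$. By Lemma 4.1, iteration $k$, including its Step 1.2, takes at most
$$\frac{\gamma(B)^4B}{(\mu^k)^5}+\log\frac B\epsilon+2\le\frac{\gamma(B)^4B}{(\mu^k)^5}+\frac B\epsilon$$
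Newton iterations. Here we used $B/\epsilon\ge6$, which follows from (1).

Let $k=0,\dots,K-1$ be the iterations performed. Since $\mu^k$ is halved each time and $\mu^{K-1}\ge\epsilon$,
$$\sum_{k<K}(\mu^k)^{-5}\le\frac{32}{31\,\epsilon^5},\qquad K\le2^{K-1}\le\Big(\frac{\mu^0}{\epsilon}\Big)^4\le\frac{\gamma(B)^4}{16\,\epsilon^4}.$$
As $\frac{32}{31}+\frac1{16}<2$, the first bound follows. The second holds because $2B\le\gamma(B)\le\bar\gamma$. ∎

Since $\bar\gamma\ge2\epsilon$, the order bound $O\big(\frac{\bar\gamma^6n}{\epsilon^6}\log\frac{\bar\gamma^2n}{\epsilon^2}\big)$ of [7] follows. To recover the explicit estimates, define as in [7]
$$\beta^k:=6n\gamma(\epsilon)^2/\mu^k,\qquad\bar\beta:=6n\gamma(\epsilon)^2/\epsilon .$$

**Corollary 4.4** (Theorem 4.3 of [7], corrected). *Assume in addition that $\|\Phi^0\|\le\beta^0$. This is not needed for part (i) when $k\ge1$.*

*(i) If $\|\Phi^k\|>\epsilon$, then*
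$$p_k\le\left\lceil2\max\Big\{\frac{16\gamma(\beta^k)^4\|\Phi^k\|}{(\mu^k)^5},1\Big\}\log\frac{\|\Phi^k\|}{\epsilon}\right\rceil .$$

*(ii) The total number of Newton iterations is at most*
$$\Big\lceil\log\frac{\bar\beta}\epsilon\Big\rceil\left\{\Big\lceil\frac{2^{11}\gamma(\bar\beta)^4\bar\beta}{\epsilon^5}\Big\rceil+3\Big(\Big\lceil\log\frac{\mu^0}\epsilon\Big\rceil+1\Big)\right\}.$$

*Proof.* By (1), $3\sqrt n\,\gamma(\epsilon)\le\beta^k$. So $\|\Phi^k\|\le\beta^k$ for $k\ge1$ by Lemma 4.2, and for $k=0$ by hypothesis. Part (i) is Lemma 4.1 with $\beta=\beta^k$, combined with $t-\epsilon\le t\log(t/\epsilon)$. Part (ii) follows from Theorem 4.3, since $B\le\beta^0\le\bar\beta$. ∎

## 5 Concluding remarks

Apart from excluding the trivial case $\|\Phi^k\|\le\epsilon$ in (i), Corollary 4.4 differs from the printed theorem in two places.

First, we assume $\|\Phi^0\|\le\beta^0$. Lemma 4.2(ii) of [7] asserts this inequality, but its proof treats only the points produced by Step 1.2.

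Second, part (ii) is printed with $\gamma(\epsilon)^4$, whereas the proof in [7] arrives at $\gamma(\bar\beta)^4$. The printed bound exceeds $\gamma(0)^6/\epsilon^6$, so by Theorem 4.3 it does hold, for every admissible initial point, once $\epsilon\le\min\{\mu^0,\gamma(0)^6/\bar\gamma^5\}$.

The following example shows that neither correction can be dropped in general.

**Example 5.1.** Let $n=3$ and $\mu^0=\epsilon=1$. Take $\kappa$ sufficiently large and $R\ge\kappa^2$. The constants in $O(\cdot)$ and $\asymp$ are absolute, and $j$ ranges over $\{2,3\}$. Consider
$$y_1=(x_2-x_3)/\kappa-1,\qquad y_2=1-x_1/\kappa,\qquad y_3=1+x_1/\kappa .$$
The matrix is skew-symmetric. The point $\mathring x=(\kappa/2,3\kappa,\kappa)$ has $\mathring y=(1,\frac12,\frac32)$, which gives $\gamma(1)=(23\kappa+21)/2$. The point $x^0=(\kappa,-R,-R)$, $y^0=(-1,0,2)$ is allowed in Step 0 and has $\|\Phi^0\|\le3R$. We claim that
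$$p_0\ge c\,\kappa^3R^2\quad\text{for an absolute constant }c>0. \tag{6}$$

*Proof.* Consider an iterate in the region
$$\Omega:\qquad\kappa\le x_1\le\kappa R/4,\qquad|y_1|\le2,\qquad|x_j+R|\le R/4 .$$
There $w_1\asymp x_1$ and $-w_j\asymp R$. With $u,v$ as in Proposition 3.2, it follows that $v_1\asymp1/x_1$ and $u_j\asymp1/R$.

Put $(\xi,\eta):=(x+\Delta x,y+\Delta y)$. Equation (3) reads $v_i\xi_i+u_i\eta_i=2$, so
$$\eta_1=2v_1-v_1^2\xi_1,\qquad\xi_j=2u_j-u_j^2\eta_j .$$
Substituting into $\eta=M\xi+q$ gives
$$\Big(v_1^2+\frac{u_2^2+u_3^2}{\kappa^2}\Big)\xi_1=1+O(1/\kappa).$$
Hence $\xi_1\asymp x_1^2$, $|\eta_1|\le2$ and $\xi_j=O(\kappa)$. Therefore $\Delta x_1\asymp x_1^2$ is positive, $\Delta x_j=O(R)$, and the step preserves $|y_1|\le2$.

By (3), $\|\Phi\|\le\|\Delta s\|+\|\Delta w\|\le2\sqrt Q$, and by Lemma 4.1, $\|\Phi\|\le3R$. The increment $\delta:=\theta\Delta x_1$ of $x_1$ thus satisfies
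$$0<\delta\le\frac{\|\Phi\|}{2\sqrt Q}\le\min\{1,\,O(R/x_1^2)\}.$$
So the step increases $x_1^3$ by $O(R)$. It changes $x_j$ by
$$O(R\delta/x_1^2)=O(R)\Big(\frac1{x_1}-\frac1{x_1+\delta}\Big),$$
and these changes sum to $O(R/\kappa)<R/4$. The iterates can therefore leave $\Omega$ only through $x_1>\kappa R/4$. They must leave it before Step 1.1 ends, because $\Phi_2\le2x_2\le-R$ in $\Omega$. Raising $x_1^3$ from $\kappa^3$ to $(\kappa R/4)^3$ in increments of $O(R)$ gives (6). ∎

Fix $\kappa$ and let $R\to\infty$. The bound (i) for $k=0$ grows at most like $R\log R$, and the bound (ii) is constant in either form. Both contradict (6), so a hypothesis on $\Phi^0$ is necessary.

Next take $R=\kappa^2$ and let $\kappa\to\infty$. Now $\|\Phi^0\|\le\beta^0$ holds, and the printed form of (ii) is $O(\kappa^6\log\kappa)$, while $p_0\ge c\kappa^7$. So even under that hypothesis, $\gamma(\bar\beta)$ cannot be replaced by $\gamma(\epsilon)$.
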